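# WHEN SECOND ORDER SYMMETRIC DUALITY FORCES CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak duality for second order symmetric dual programs is usually derived from some form of generalized convexity. We prove converse results for the nondifferentiable multiobjective pairs with cone constraints of Kim, Lee and Lee [12], with a $C^2$ kernel. Suppose that the Wolfe type dual has one first order feasible point at which the partial Hessian of the weighted kernel is positive definite. Then either the section of that kernel through the point is convex on the whole space, or the dual is unbounded. The same holds for the Mond-Weir type dual if the point is interior to the cone or an associated sublevel set is bounded. For pointed cones, under a coercivity condition, Wolfe type weak duality implies that the weighted kernel is convex-concave, with no assumption on its Hessians. These results rest on a criterion of independent interest: a $C^2$ function on $\mathbb R^n$ with a nondegenerate local minimizer is convex if and only if its squared Newton decrement is locally bounded below.

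*Mathematics Subject Classification*: 90C46, 90C29, 90C26, 26B25.

*Key words and phrases*: Second order symmetric duality, Generalized convex functions, Cone constraints, Newton direction.

## 1. Introduction

Dorn [8] found a symmetric duality theorem for quadratic programs. Dantzig et al. [7] extended it to a kernel $f(x,y)$ that is convex in $x$ and concave in $y$, and Bazaraa and Goode [3] admitted arbitrary cones. Second order duals were introduced by Mangasarian [13] and Mond [16], with the aim of obtaining tighter bounds. Much later work has sought to free them from convexity. Examples are the pseudo-bonvex kernels of Bector and Chandra [4], the second order pseudo-invex kernels of Mishra [15], and the second order $F$-convex kernels of Yang et al. [18]. Kim, Lee and Lee [12] treated several objectives, support functions and cone constraints together, under second order invexity and pseudo-invexity.

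The question behind this work is how far beyond convexity second order duality extends. For first order duals the answer is known, and the range is wide. Without constraints, weak duality only says that stationary points are global minimizers, and this is invexity; see Ben-Israel and Mond [5]. Martin [14] gave a necessary and sufficient condition in the constrained case.

In the second order case, the closest earlier work known to us is that of Zălinescu [19], who found simple intrinsic descriptions of many notions of second order generalized convexity. For instance, if the inequality defining second order invexity is imposed for every vector $r$, then letting $r$ tend to infinity shows that the Hessian is positive semidefinite. Such results concern particular sufficient conditions, and leave room for others. Weak duality itself involves only those $r$ that satisfy the dual constraint. For the unconstrained minimization of $g$, at a point with invertible Hessian, it is the single inequality
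$$g(u)-\tfrac12\nabla g(u)^T[\nabla^2g(u)]^{-1}\nabla g(u)\le\inf g,$$
which an indefinite Hessian can satisfy.

In this paper we start from the conclusion of the weak duality theorem and recover convexity. The basic result is Theorem 3.1: a $C^2$ function on $\mathbb R^n$ with a nondegenerate local minimizer is convex as soon as the quadratic term of its second order dual is locally bounded on one side. For the pairs of [12], with a fixed weight $\lambda$ and $h=\lambda^Tf$, we deduce the following.

- If the Wolfe type dual has a feasible point $(\bar u,\bar v)$ with $r=0$ and $\nabla_{xx}h(\bar u,\bar v)$ positive definite, then $h(\cdot,\bar v)$ is convex on $\mathbb R^n$ or the dual is unbounded (Theorem 5.1).
- The same is true of the Mond-Weir type dual if $\bar u$ is interior to the cone or a sublevel set through $\bar u$ is bounded (Theorem 4.1). We do not know whether this additional assumption can be removed.
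- For pointed cones, under a coercivity condition on the sections of $h$, Wolfe type weak duality implies that $h$ is convex-concave (Theorem 5.2).
- Let $(\bar x,\bar y)$ be a strict local solution of the weighted first order Wolfe type primal, with $\nabla_{yy}h$ nonsingular. Then weighted second order weak duality makes $h(\bar x,\cdot)$ concave, and makes it quadratic if it is a polynomial (Theorem 5.3).

In these situations no notion of generalized convexity, however it is defined, can give weak duality for a nonconvex section. As in [12], the base points and the second order variables range over the whole space. Programs that restrict them further are not considered.

The proof of Theorem 3.1 is topological. It uses approximate versions of the curves along which the gradient keeps its direction, familiar from the global Newton method of Smale [17]. Lemma 3.1 is a variant, for gradients that need not be locally injective, of a convexity theorem of Ball [2]; see Guerra and Tione [9] for recent work in that direction. The last part of its proof adapts an argument of Chern and Lashof [6] and Hartman and Nirenberg [10].

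## 2. Preliminaries

**Definition 2.1.** For a closed convex cone $C$, put $C^*=\{z: z^Tx\ge0\text{ for all }x\in C\}$. The cone $C$ is *pointed* if it contains no line, or equivalently if $\operatorname{int}C^*\neq\emptyset$. The support function of a nonempty compact convex set $B$ is $s(x|B)=\max_{z\in B}z^Tx$.

**Definition 2.2.** A vector maximization (minimization) problem is *unbounded* if all components of its objective tend to $+\infty$ (to $-\infty$) along some sequence of feasible points.

In the rest of this section and in Section 3, $g:\mathbb R^n\to\mathbb R$ is of class $C^2$ and $H=\nabla^2g$. A local minimizer is *nondegenerate* if $H$ is positive definite there. A function is *coercive* if it tends to $+\infty$ as $|x|\to\infty$.

**Definition 2.3.** ([15, 12]). The function $g$ is *second order invex* if there is a map $\eta$ such that, for all $x,u,r\in\mathbb R^n$,
$$g(x)-g(u)\ge\eta(x,u)^T[\nabla g(u)+H(u)r]-\tfrac12r^TH(u)r. \tag{1}$$

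**Definition 2.4.** We call $(u,r)$ a *Newton pair* of $g$ if $\nabla g(u)+H(u)r=0$. Its *squared Newton decrement* is
$$r^TH(u)r=-\nabla g(u)^Tr, \tag{2}$$
which may be negative. We say that $g$ is *Newton bounded* on a set $U$ if the numbers (2) are bounded below over all Newton pairs with $u\in U$.

Clearly $g$ is Newton bounded on any set where $H$ is positive semidefinite.

**Definition 2.5.** A compact convex set $A$ is a *well of $g$ at level $c$* if $g$ is convex on $A$, $g=c$ on $\partial A$, and $g(x_0)<c$ for some $x_0\in A$. For such an $x_0$ and $\rho>0$ we put $A^\rho=x_0+(1+\rho)(A-x_0)$. This is a compact convex neighborhood of $A$.

If $g$ is convex near a strict local minimizer, in particular near a nondegenerate one, then the small local sublevel sets around that point are wells.

**Lemma 2.1.** (i) *Let $A$ be a well of $g$ at level $c$. Then $g<c$ on $\operatorname{int}A$. For small $\rho>0$, we have $\nabla g\ne0$ on $A^\rho\setminus\operatorname{int}A$ and $g>c$ on $A^\rho\setminus A$.*

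(ii) *Let $A_j$ be wells of functions $g_j$ at levels $c_j$. Suppose that $A_j$ tends to a compact set $A$ in the Hausdorff metric, $g_j\to g$ uniformly on compact sets, and $c_j\to c$. If $g<c$ somewhere on $A$, then $A$ is a well of $g$ at level $c$.*

*Proof.* The first assertion follows from convexity along segments issuing from $x_0$. For $b\in\partial A$ we have $\nabla g(b)^T(b-x_0)\ge c-g(x_0)>0$. By continuity, $\nabla g(x)^T(x-x_0)>0$ on $A^\rho\setminus\operatorname{int}A$ for small $\rho$, which gives the rest of (i).

In (ii), convexity of the sets and of the functions passes to the limit. Every point of $\partial A$ is a limit of points of $\partial A_j$, so $g=c$ on $\partial A$. ■

## 3. A Criterion for Convexity

We first give a condition on a gradient map that implies local convexity. We then use it to carry convexity across the boundary of a well.

**Lemma 3.1.** *Let $\Omega\subset\mathbb R^n$ be bounded and open, let $G$ be $C^2$ near $\overline\Omega$, and put $T=\nabla G$. Let $S$ be a connected open set. Assume that*

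(i) *$T(\Omega)\subset S$ and $T(\partial\Omega)\cap S=\emptyset$,*

(ii) *every regular value of $T|_\Omega$ has at most one preimage in $\Omega$,*

(iii) *$\nabla^2G$ is positive definite at some point of $\Omega$.*

*Then $\nabla^2G$ is positive semidefinite on $\Omega$.*

*Proof. Step 1: points with invertible Hessian.* Put $G_q(u)=G(u)-q^Tu$. Let $S_0\subset S$ be the interior of the set of $q$ for which $G_q$ has a local minimizer in $\Omega$. By (iii) and the inverse function theorem, $S_0\ne\emptyset$. We show that $S_0$ is closed in $S$.

Let $q^*\in S\cap\overline{S_0}$. By (i) there are $\gamma,d>0$ such that
$$|T(u)-q|\ge\gamma\quad\text{if } |q-q^*|<\gamma,\ u\in\Omega,\ \operatorname{dist}(u,\partial\Omega)\le d. \tag{3}$$
Put $\sigma=\gamma d/(2\operatorname{diam}\Omega)$. Sard's theorem holds for $C^1$ maps between spaces of equal dimension, so there is a regular value $q\in S_0$ with $|q-q^*|<\min\{\gamma,\sigma\}$. By (ii), $G_q$ has exactly one critical point $u_q$ in $\Omega$. It is a nondegenerate local minimizer, and $\operatorname{dist}(u_q,\partial\Omega)>d$ by (3).

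Put $\beta=G_q(u_q)+\gamma d/2$. Let $\Lambda$ be the set of $u\in\Omega$ with $G_q(u)<\beta$ whose trajectory under $-\nabla G_q$ stays in $\Omega$ and tends to $u_q$. This set is open, is forward invariant, and contains $u_q$. By (3), $G_q$ falls by more than $\gamma d/2$ along any trajectory that starts at distance less than $d/2$ from $\partial\Omega$ and tends to $u_q$. Hence $\overline\Lambda$ is a compact subset of $\Omega$, and it is also forward invariant.

The limit points of a trajectory in $\overline\Lambda$ are critical points of $G_q$, so every such trajectory tends to $u_q$. Therefore $G_q=\beta$ on $\partial\Lambda$. If $|q'-q|<\sigma$, it follows that $G_{q'}>G_{q'}(u_q)$ on $\partial\Lambda$, so $G_{q'}$ has a local minimizer in $\Lambda$. Thus $q^*\in S_0$.

Consequently $S_0=S$, and by (ii) the Hessian is positive definite at every preimage of a regular value. Every point of $\Omega$ with invertible Hessian is a limit of such preimages. So $\nabla^2G$ is positive definite wherever it is invertible.

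*Step 2: points with singular Hessian.* Suppose that the open subset of $\Omega$ on which $\nabla^2G$ has a negative eigenvalue is nonempty. Let $l$ be the largest rank of $\nabla^2G$ on this set, and let $W$ be the part of the set where the rank is $l$. Then $W$ is open, and $1\le l<n$ by Step 1.

Fix $u_0\in W$. Choose orthonormal coordinates $x=(x',x'')\in\mathbb R^l\times\mathbb R^{n-l}$ with $\ker\nabla^2G(u_0)=\{x'=0\}$, and write $T=(T',T'')$. The map $x\mapsto(T'(x),x'')$ is a $C^1$ chart from a neighborhood of $u_0$ onto a product of balls. Let $X$ be its inverse. Since the rank is $l$, the value $T(X(q',x''))$ depends only on $q'$. The same is then true of the range of $\nabla^2G$ and, by symmetry, of its kernel. This kernel is the tangent space of the slice $X(q',\cdot)$. Hence each slice is a relatively open part of a translate of the kernel.

We draw two consequences.

(a) For a small fixed $\zeta\neq0$, the formula $\xi(u)=X(T'(u),u''+\zeta)-u$ defines a nonvanishing $C^1$ vector field near $u_0$ with $\nabla^2G(u)\xi(u)=0$.

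(b) If $u\in W$ and $\nabla^2G(u)\xi=0$, then $T$ is constant on every segment $u+[0,t]\xi$ contained in $W$. Indeed, since $u_0$ was arbitrary, $T$ is constant on this line near $u$. At the end of an interval of constancy $\xi$ is still in the kernel, so the interval extends.

Let $t^*$ be the supremum of those $t$ for which $u_0+[0,t]\xi(u_0)\subset W$. It is finite because $\Omega$ is bounded. For $0<t<t^*$, (a) and (b) give $T(u+t\xi(u))=T(u)$ for all $u$ near $u_0$. Differentiating at $u_0$, we obtain
$$\nabla^2G(u_0+t\xi(u_0))\,[I+tD\xi(u_0)]=\nabla^2G(u_0). \tag{4}$$
The point $u^*=u_0+t^*\xi(u_0)$ satisfies $T(u^*)=T(u_0)\in S$, so $u^*\in\Omega$ by (i). The rank of $\nabla^2G(u^*)$ is at most $l$ by continuity, and at least $l$ by letting $t\to t^*$ in (4). Inertia is constant along a continuous path of symmetric matrices of constant rank. Hence $u^*\in W$, which contradicts the definition of $t^*$. ■

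**Lemma 3.2.** (Propagation of Convexity). *If $g$ is Newton bounded on a neighborhood of a well $A$, then $H$ is positive semidefinite on a neighborhood of $A$.*

*Proof. Step 1: normalization.* We may assume that the level of $A$ is $0$ and that $x_0=0$ minimizes $g$ on $A$. Write $g(0)=-3\mu$. Put $g_0(x)=-2\mu+\nu|x|^2$, where $\nu>0$ is so small that $g_0\le-3\mu/2$ on $A$. Take a smooth even convex function $\omega$ with $\omega(t)=|t|$ for $|t|\ge\mu/2$. On $A$, replace $g$ by
$$\tfrac12\,[\,g+g_0+\omega(g-g_0)\,].$$
Since $|\omega'|\le1$, this function is convex on $A$. It equals $g$ near $\partial A$ and $g_0$ near $0$. The replacement affects neither the hypothesis nor the conclusion. So we assume that $g=g_0$ near the closure of an open ball $O$ centered at $0$, with $\overline O\subset\operatorname{int}A$. Then $0$ is the only critical point of $g$ in $A$.

Let $N=A^\rho$, with $\rho$ so small that Lemma 2.1(i) applies and $g$ is Newton bounded on $N$. Put $\delta=\min_{\partial N}g>0$. Choose $\kappa>0$ such that
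$$r^TH(u)r>-\frac1{2\kappa}\quad\text{for all Newton pairs with }u\in N. \tag{5}$$
Put $G=e^{2\kappa g}/(2\kappa)$ and $T=\nabla G=e^{2\kappa g}\nabla g$. On $N\setminus\{0\}$ define
$$\theta=\frac{\nabla g}{|\nabla g|},\qquad \varphi_\sigma=\log|\nabla g|+\sigma\kappa g\quad(1\le\sigma\le2).$$
Thus $T=e^{\varphi_2}\theta$. We shall apply Lemma 3.1 to $G$.

*Step 2: a flow that almost preserves $\theta$.* We claim that at each $u\in N\setminus\{0\}$ there is a vector $\xi$ with
$$D\theta\,\xi=0,\qquad\nabla\varphi_1^T\xi>0,\qquad\nabla\varphi_2^T\xi>0. \tag{6}$$
If not, Gordan's theorem gives $\sigma\in[1,2]$ such that $\nabla\varphi_\sigma$ is orthogonal to $\ker D\theta$. Since $D\theta=(I-\theta\theta^T)H/|\nabla g|$, this means that
$$\frac{H\theta}{|\nabla g|}+\sigma\kappa\nabla g=H\zeta\quad\text{for some }\zeta\perp\theta.$$
Then $r=(\theta/|\nabla g|-\zeta)/(\sigma\kappa)$ forms a Newton pair with $u$. By (2), $r^THr=-1/(\sigma\kappa)$, contrary to (5). This proves the claim.

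Let $\varepsilon>0$. We rescale the vectors in (6) and join them by a partition of unity. This gives a smooth compactly supported vector field $V$ on $\mathbb R^n$ such that
$$|D\theta\,V|<\varepsilon,\qquad\nabla\varphi_1^TV>0,\qquad\nabla\varphi_2^TV>1\qquad\text{on }N\setminus O. \tag{7}$$
Let $L$ be the oscillation of $\varphi_2$ on $N\setminus O$; it does not depend on $\varepsilon$. An orbit segment of $V$ in $N\setminus O$ has duration at most $L$, so $\theta$ changes by at most $\varepsilon L$ along it.

*Step 3: the sets $S$ and $\Omega$.* For $b\in\partial A$, the vector $\theta(b)$ is the outer unit normal of $A$. Hence $\theta$ maps $\partial A$ onto the unit sphere. Suppose that $u\in A\setminus\{0\}$, $b\in\partial A$ and $\theta(u)=\theta(b)=\theta_0$. We claim that
$$|\nabla g(u)|\le|\nabla g(b)|. \tag{8}$$
If $u$ is interior, then $\theta_0^T(b-u)>0$, and (8) follows from the monotonicity of $\nabla g$ on $A$. If $u\in\partial A$, then $\theta_0^T(b-u)=0$. The function $g(x)-\nabla g(u)^T(x-u)$ is then nonnegative on $A$ and vanishes at $b$. Its derivative at $b$ in the direction $-b$ is nonnegative. Since $\theta_0^Tb>0$, this is (8).

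By (8), there is a function $a$ on the unit sphere such that
$$\varphi_1=\varphi_2=a\circ\theta\ \text{ on }\partial A,\qquad\varphi_2\le a\circ\theta\ \text{ on }A\setminus\{0\}.$$
It is continuous because $\partial A$ is compact. Define
$$S=\{0\}\cup\{q\ne0:\ \log|q|<a(q/|q|)+\kappa\delta/2\}.$$
This set is open and star-shaped, and it contains $T(A)$. Let $\Omega$ be the component of $\operatorname{int}N\cap T^{-1}(S)$ that contains $A$. Neither $S$ nor $\Omega$ depends on $\varepsilon$.

*Step 4: the orbits cover $\overline\Omega$.* Take $\varepsilon$ so small that the values of $a$ differ by less than $\kappa\delta/2$ at unit vectors within distance $\varepsilon L$ of each other. By (7), $V$ points strictly outward on $\partial O$, so an orbit starting there never returns to $\overline O$. Let $E$ be the union of $O$ and all orbit segments that start on $\partial O$ and lie in $\operatorname{int}N$. Then $E$ is open. Each $u\in E\setminus O$ has a unique starting point $b(u)\in\partial O$, which depends continuously on $u$.

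Consider an orbit segment in $N$ that starts on $\partial O$ and ends at a point $u$ with $T(u)\in\overline S$. This segment does not meet $\partial N$. Otherwise it would pass through some $u'\in\partial A$ and later through some $u''\in\partial N$, and (7) would give
$$\varphi_2(u)\ge\varphi_2(u'')=\varphi_1(u'')+\kappa g(u'')\ge a(\theta(u'))+\kappa\delta>a(\theta(u))+\kappa\delta/2 .$$
This contradicts $T(u)\in\overline S$.

Now let $u_j\in E\cap\Omega$ tend to $u$. If $u\in\overline O$, then $u\in E$. Otherwise, since durations are at most $L$, a subsequence of the segments ending at $u_j$ converges to a segment in $N$ ending at $u$. As $T(u)\in\overline S$, this segment misses $\partial N$, and again $u\in E$.

Thus $E\cap\Omega$ is nonempty, open and closed in $\Omega$, so $\Omega\subset E$. The same limit argument then gives $\overline\Omega\subset E\subset\operatorname{int}N$. By the definition of $\Omega$, it follows that $T(\partial\Omega)\cap S=\emptyset$.

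*Step 5: conclusion.* Define $F:E\to\mathbb R^n$ by $F=T$ on $O$ and
$$F(u)=|T(u)|\,\frac{b(u)}{|b(u)|}\quad\text{for }u\in E\setminus O.$$
On $\overline O$ the map $T$ is radial, and its modulus increases strictly with $|u|$. Also $|T|$ increases strictly along orbits. Hence $F$ is continuous and injective. By Step 2,
$$|F-T|\le\varepsilon L\max_N|T|\quad\text{on }E.$$

Suppose that a regular value $q$ of $T|_\Omega$ had two preimages. They have disjoint small balls around them on which the Brouwer degree of $T$ at $q$ is $\pm1$. For small $\varepsilon$, the map $F$ would take the value $q$ in both balls, which is impossible. Finally, $\nabla^2G(0)$ is positive definite. So Lemma 3.1 applies, and $H+2\kappa\nabla g\nabla g^T$ is positive semidefinite on $\Omega$.

Suppose that $H$ is not positive semidefinite at some $u\in\Omega$. Let $t\in(0,2\kappa]$ be the least number for which $H_t=H+t\nabla g\nabla g^T$ is positive semidefinite at $u$. If $\nabla g$ were orthogonal to $\ker H_t$, then $t$ could be decreased. So there is $\xi\in\ker H_t$ with $\nabla g^T\xi=1$. Then $(u,\xi/t)$ is a Newton pair with squared decrement $-1/t$, contrary to (5). ■

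**Theorem 3.1.** (Convexity Criterion). *Let $g\in C^2(\mathbb R^n)$ have a well; this holds, in particular, if $g$ has a nondegenerate local minimizer. Then the following are equivalent:*

(i) *$g$ is convex on $\mathbb R^n$;*

(ii) *$\nabla g(u)^Tr<0$ for every Newton pair $(u,r)$ with $\nabla g(u)\ne0$;*

(iii) *$g$ is Newton bounded on every compact set.*

*Proof.* If $H$ is positive semidefinite and $Hr\ne0$, then $r^THr>0$. So (2) gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii).

Assume (iii). Let $A_0$ be a well at level $c_0$, and let $x_0\in\operatorname{int}A_0$. A well at level $c$ that contains $A_0$ meets each ray from $x_0$ in the segment ending at the first point where $g=c$. These wells therefore increase with their levels. Let $c^*$ be the supremum of the levels.

Suppose that $c^*<\infty$. If $x=x_0+t(b-x_0)$ lies in one of these wells, with $b\in\partial A_0$ and $t\ge1$, then convexity gives
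$$c^*-g(x_0)\ge t\,(c_0-g(x_0)).$$
So their union is bounded. By Lemma 2.1(ii), its closure $A$ is a well at level $c^*$. By Lemmas 2.1(i) and 3.2, for small $\rho$ the function $g$ is convex on $A^\rho$ and exceeds $c^*$ on $\partial A^\rho$. For $c$ slightly above $c^*$, the set $\{x\in A^\rho:g(x)\le c\}$ is then a well at level $c$, a contradiction.

Hence $c^*=\infty$. The wells exhaust $\mathbb R^n$, and $g$ is convex. ■

If the full weak duality inequality holds, nondegeneracy need not be assumed.

**Theorem 3.2.** (Unconstrained Weak Duality). *Let $\bar x$ be a strict local minimizer of $g\in C^2(\mathbb R^n)$. Then the following are equivalent:*

(i) *$g(u)-\frac12r^TH(u)r\le g(\bar x)$ for every Newton pair $(u,r)$;*

(ii) *$g$ is second order invex.*

*If they hold, then $H(\bar x)$ is positive definite, $g$ is convex, and*
$$0\le g(x)-g(\bar x)\le\tfrac12(x-\bar x)^TH(\bar x)(x-\bar x)\quad\text{for all }x. \tag{9}$$
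*If in addition $g$ is a polynomial, then it is quadratic.*

*Proof.* Taking $x=\bar x$ in (1) gives (ii)$\Rightarrow$(i). Assume (i), and normalize so that $\bar x=0$ and $g(0)=0$.

Let $g(u)>0$. Every Newton pair at $u$ has $r^THr\ge2g(u)>0$. Hence $\nabla g(u)$ is not of the form $H\zeta$ with $\zeta\perp\nabla g(u)$; in particular, it is nonzero. The vectors $H\zeta$ of this form make up the orthogonal complement of $\{\xi:H\xi\in\mathbb R\nabla g\}$. So there are $\xi$ and $\mu$ with $\nabla g^T\xi=1$ and $H\xi=\mu\nabla g$. If $\mu\ne0$, then $(u,-\xi/\mu)$ is a Newton pair with squared decrement $1/\mu$. In every case, therefore, $\mu\le1/(2g(u))$.

For $\varepsilon>0$, put $\chi_\varepsilon=|\nabla g|^2/g^{1+\varepsilon}$. The derivative of $\log\chi_\varepsilon$ along $\xi$ is $2\mu-(1+\varepsilon)/g(u)<0$, while the derivative of $g$ along $\xi$ is $1$.

Let $0<c'<c$. Let $A$ be a compact neighborhood of $0$ that is a relatively open subset of $\{g\le c\}$, with $g>0$ on $A\setminus\{0\}$. Moving along $\pm\xi$ shows that, on $A\cap\{g\ge c'\}$, the function $\chi_\varepsilon$ attains its minimum where $g=c$ and its maximum where $g=c'$. Letting $\varepsilon\to0$, we obtain
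$$\min_{A\cap\{g=c\}}\frac{|\nabla g|^2}{g}\le\frac{|\nabla g(u)|^2}{g(u)}\le\max_{A\cap\{g=c'\}}\frac{|\nabla g|^2}{g}\qquad(u\in A,\ g(u)\ge c'). \tag{10}$$

Such a set $A$ exists for small $c$, because the minimizer is strict. Since $c'$ is arbitrary, (10) gives $|\nabla g|^2\ge\nu g$ on $A$ for some $\nu>0$. We now use a standard argument (see [11]). The trajectory of $-\nabla g$ from $u\in A$ stays in $A$ and tends to $0$. Along it, $\sqrt g$ falls by at least $\sqrt\nu/2$ per unit of length. Hence $g(u)\ge\nu|u|^2/4$ on $A$, and $H(0)$ is positive definite. By (i), $g$ is Newton bounded on compact sets. Theorem 3.1 now shows that $g$ is convex.

Condition (i) is invariant under linear changes of variable, so we may assume that $H(0)=I$. Then $|\nabla g|^2/g\to2$ at $0$. By convexity we can take $A=\{g\le c\}$ in (10) for any $c>0$. Letting $c'\to0$ gives $|\nabla g|^2\le2g$ everywhere. So $\sqrt{2g}$ is $1$-Lipschitz, and (9) follows. A polynomial satisfying (9) has degree at most two.

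It remains to prove (ii). If there is a Newton pair $(u,r_0)$, take $\eta(x,u)=r_0$. The right side of (1) is then at most $-\frac12r_0^THr_0$, which is at most $g(\bar x)-g(u)\le g(x)-g(u)$. If there is none, then $\nabla g(u)$ is not orthogonal to $\ker H(u)$. In that case take $\eta(x,u)\in\ker H(u)$ with $\eta(x,u)^T\nabla g(u)=g(x)-g(u)$. ■

## 4. Mond-Weir Type Symmetric Duality

We use the following data in Sections 4 and 5:

(i) $f=(f_1,\dots,f_k):\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ is of class $C^2$;

(ii) $C_1\subset\mathbb R^n$, $C_2\subset\mathbb R^m$ and $K\subset\mathbb R^k$ are closed convex cones, with $\mathbb R^k_+\subset K$;

(iii) $B_i\subset\mathbb R^n$ and $D_i\subset\mathbb R^m$ $(i=1,\dots,k)$ are nonempty compact convex sets;

(iv) $\lambda\in\operatorname{int}K^*$ is fixed, and $\lambda^Te=1$, where $e=(1,\dots,1)^T$.

All $\lambda_i$ are positive, because $K^*\subset\mathbb R^k_+$. We write $h=\lambda^Tf$, $B=\sum_i\lambda_iB_i$, $D=\sum_i\lambda_iD_i$, and
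$$\Phi=\sum_{i=1}^k\lambda_i[\nabla_yf_i(x,y)-w_i+\nabla_{yy}f_i(x,y)p_i],\qquad
\Gamma=\sum_{i=1}^k\lambda_i[\nabla_xf_i(u,v)+z_i+\nabla_{xx}f_i(u,v)r_i].$$
The Mond-Weir type pair of [12] is

$$\begin{aligned}
(\mathbf{MP})\quad&\text{Minimize}&&\mathcal P=\Big(f_j(x,y)+s(x|B_j)-y^Tw_j-\tfrac12\sum_{i=1}^k\lambda_ip_i^T\nabla_{yy}f_i(x,y)p_i\Big)_{j=1}^k\\
&\text{subject to}&&-\Phi\in C_2^*,\quad y^T\Phi\ge0,\quad x\in C_1,\quad w_i\in D_i,\\[4pt]
(\mathbf{MD})\quad&\text{Maximize}&&\mathcal D=\Big(f_j(u,v)-s(v|D_j)+u^Tz_j-\tfrac12\sum_{i=1}^k\lambda_ir_i^T\nabla_{xx}f_i(u,v)r_i\Big)_{j=1}^k\\
&\text{subject to}&&\Gamma\in C_1^*,\quad u^T\Gamma\le0,\quad v\in C_2,\quad z_i\in B_i.
\end{aligned}$$

A feasible point is of *first order* if $p=0$, respectively $r=0$. *Weak duality* means that $\mathcal D-\mathcal P\notin\operatorname{int}K$ for all feasible points of the two problems. Since $\operatorname{int}\mathbb R^k_+\subset\operatorname{int}K$, an unbounded problem has no $K$-weakly efficient solution. It also violates weak duality against every feasible point of the other problem.

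**Theorem 4.1.** (Convexity or Unboundedness). *Let $(\bar u,\bar v,\bar z,\bar r=0)$ be feasible for $(\mathbf{MD})$, and put $g(x)=h(x,\bar v)+\sum_i\lambda_i\bar z_i^Tx$. Assume that*

(i) *$\nabla_{xx}h(\bar u,\bar v)$ is positive definite,*

(ii) *either $\nabla g(\bar u)=0$, which is automatic if $\bar u\in\operatorname{int}C_1$, or the set $\{x:g(x)\le g(\bar u)\}$ is bounded.*

*Then $h(\cdot,\bar v)$ is convex on $\mathbb R^n$, or $(\mathbf{MD})$ is unbounded.*

*Proof.* Put $\bar q=\nabla g(\bar u)$. Feasibility gives $\bar q\in C_1^*$ and $\bar u^T\bar q\le0$, so $\bar q=0$ if $\bar u\in\operatorname{int}C_1$. For $0\le\tau\le1$ put
$$g_\tau(x)=g(x)-\tau\bar q^T(x-\bar u),\qquad\Pi=\{x:\bar q^T(x-\bar u)\le0\}.$$

Assume that $(\mathbf{MD})$ is not unbounded. Given a Newton pair $(u,r)$ of $g_\tau$, take $v=\bar v$, $z=\bar z$ and $r_1=\dots=r_k=r$. Then $\Gamma=\tau\bar q$, so this point is feasible if $\tau=0$ or $u\in\Pi$. Each component of its objective is a continuous function of $u$ minus $\frac12r^T\nabla^2g(u)r$. Hence $g$ is Newton bounded on all compact sets, and each $g_\tau$ is Newton bounded on compact subsets of $\Pi$.

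By Theorem 3.1, it suffices to find a well of $g$. If $\bar q=0$, then $\bar u$ is a nondegenerate local minimizer and we are done. Let $\bar q\ne0$ and $c=g(\bar u)$. Let $I$ be the set of $\tau\in[0,1)$ for which $g_\tau$ has a well $A_\tau$ at level $c$ containing $\bar u$. We show that $I=[0,1)$.

Take a closed ball $O$ about $\bar u$ on which $\nabla^2g$ is positive definite. Then $g_1>c$ on $\partial O$. Since $\nabla g_\tau(\bar u)=(1-\tau)\bar q\ne0$ for $\tau<1$, the set $\{x\in O:g_\tau(x)\le c\}$ is a well for $\tau$ close to $1$. So $I\ne\emptyset$.

Let $\tau\in I$ and $x\in A_\tau\setminus\{\bar u\}$. Convexity and (i) give
$$0\ge g_\tau(x)-c>(1-\tau)\bar q^T(x-\bar u).$$
Consequently
$$A_\tau\setminus\{\bar u\}\subset\operatorname{int}\Pi,\qquad A_\tau\subset\{g\le c\}. \tag{11}$$
Thus $\Pi\cup O$ is a neighborhood of $A_\tau$, and $g_\tau$ is Newton bounded near $A_\tau$. By Lemmas 2.1(i) and 3.2, for small $\rho$ the matrix $\nabla^2g$ is positive semidefinite on $A_\tau^\rho$, and $g_\tau>c$ on $\partial A_\tau^\rho$. For $\tau'\in[0,1)$ near $\tau$, the set $\{x\in A_\tau^\rho:g_{\tau'}(x)\le c\}$ is then a well containing $\bar u$. So $I$ is open in $[0,1)$.

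Finally, let $\tau_j\in I$ tend to $\tau<1$. By (11), (ii) and Blaschke's selection theorem, we may assume that $A_{\tau_j}$ converges to a compact set $A$ containing $\bar u$. There is $\varepsilon>0$ such that $g_\tau<c$ and $g_{\tau_j}<c$ on the segment $(\bar u,\bar u-\varepsilon\bar q]$ for all large $j$. By Lemma 2.1(i), this segment begins inside $A_{\tau_j}$, and it cannot meet $\partial A_{\tau_j}$. Hence $\bar u-\varepsilon\bar q\in A$, and Lemma 2.1(ii) gives $\tau\in I$. So $I$ is closed in $[0,1)$, and therefore $0\in I$. ■

**Remark 4.1.** Replace $f$ by $-f$, interchange its two arguments, and interchange $(C_1,B_i)$ with $(C_2,D_i)$. This exchanges the primal and the dual, both here and in Section 5. Each of our theorems about one problem therefore has a counterpart for the other, with convexity and concavity interchanged.

## 5. Wolfe Type Symmetric Duality

With the notation of Section 4, the Wolfe type pair of [12] is

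$$\begin{aligned}
(\mathbf{WP})\quad&\text{Minimize}&&\mathcal P_W=\mathcal P-(y^T\Phi)e&&\text{subject to}&&-\Phi\in C_2^*,\quad x\in C_1,\quad w_i\in D_i,\\
(\mathbf{WD})\quad&\text{Maximize}&&\mathcal D_W=\mathcal D-(u^T\Gamma)e&&\text{subject to}&&\Gamma\in C_1^*,\quad v\in C_2,\quad z_i\in B_i.
\end{aligned}$$

Weak duality now means that $\mathcal D_W-\mathcal P_W\notin\operatorname{int}K$ for all feasible points. For this pair, assumption (ii) of Theorem 4.1 is not needed.

**Theorem 5.1.** (Convexity or Unboundedness). *Let $(\bar u,\bar v,\bar z,\bar r=0)$ be feasible for $(\mathbf{WD})$, and let $\nabla_{xx}h(\bar u,\bar v)$ be positive definite. Then $h(\cdot,\bar v)$ is convex on $\mathbb R^n$, or $(\mathbf{WD})$ is unbounded.*

*Proof.* The function $g(x)=h(x,\bar v)-\nabla_xh(\bar u,\bar v)^Tx$ has a nondegenerate local minimizer at $\bar u$. Suppose that it is not convex. By Theorem 3.1, it has Newton pairs $(u^j,r^j)$ with $(u^j)$ bounded and
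$$(r^j)^T\nabla^2g(u^j)r^j\to-\infty.$$
Take $u=u^j$, $v=\bar v$, $z=\bar z$ and $r_1=\dots=r_k=r^j$. Then $\Gamma$ has the same value as at the given feasible point, so these points are feasible. In each component of $\mathcal D_W$, the term $-\frac12(r^j)^T\nabla^2g(u^j)r^j$ tends to $+\infty$ and the other terms stay bounded. ■

For pointed cones, such as the nonnegative orthants, the assumption on the Hessian can be dropped. We then recover the convexity hypothesis of Dantzig et al. [7].

**Theorem 5.2.** (Necessity of Convexity and Concavity). *Let $C_1$ and $C_2$ be pointed. Assume that*

(i) *for each $y\in C_2$ there is $z\in B$ such that $h(\cdot,y)+(\cdot)^Tz$ is coercive or has a strict local minimizer,*

(ii) *for each $x\in C_1$ there is $w\in D$ such that $-h(x,\cdot)+(\cdot)^Tw$ is coercive or has a strict local minimizer.*

*If weak duality holds between $(\mathbf{WP})$ and $(\mathbf{WD})$, then $h(\cdot,y)$ is convex on $\mathbb R^n$ for every $y\in C_2$, and $h(x,\cdot)$ is concave on $\mathbb R^m$ for every $x\in C_1$.*

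*Proof.* Fix $y\in C_2$, and let $g=h(\cdot,y)+(\cdot)^Tz$ be as in (i). There is a closed ball on whose boundary $g$ exceeds its value at the center. So $g-(\cdot)^Tq$ has a local minimizer $\bar u$ for every small $q$. Since $C_1^*$ is a cone with nonempty interior, Sard's theorem lets us choose such a $q\in C_1^*$ that is a regular value of $\nabla g$. Then $\nabla_{xx}h(\bar u,y)$ is positive definite. Writing $z=\sum_i\lambda_i\bar z_i$ with $\bar z_i\in B_i$, we see that $(\bar u,y,\bar z,0)$ is feasible for $(\mathbf{WD})$.

By Remark 4.1, the same argument shows that $(\mathbf{WP})$ is feasible. Weak duality therefore implies that neither problem is unbounded. Theorem 5.1 and its counterpart for $(\mathbf{WP})$ complete the proof. ■

Strong duality theorems often assume only that the Hessian at a solution is nonsingular. We next show that weak duality then determines its sign. We use *weighted weak duality*, that is,
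$$\lambda^T\mathcal D_W\le\lambda^T\mathcal P_W\quad\text{for all feasible points.} \tag{12}$$
This is the inequality established in the proof of Theorem 4.1 of [12]. For $k=1$ it is weak duality itself.

Put $Q=D-C_2^*$, which is a closed convex set. Restricting $(\mathbf{WP})$ to $p=0$ and weighting its objective by $\lambda$, we obtain
$$(\mathbf{WP}_0)\qquad\text{Minimize } h(x,y)+s(x|B)-y^T\nabla_yh(x,y)\quad\text{subject to } x\in C_1,\ \nabla_yh(x,y)\in Q.$$

**Theorem 5.3.** (Rigidity at a Solution). *Let $(\bar x,\bar y)$ be a strict local minimizer of $(\mathbf{WP}_0)$, and let $\nabla_{yy}h(\bar x,\bar y)$ be nonsingular. If* (12) *holds, then*

(i) *$\nabla_{yy}h(\bar x,\bar y)$ is negative definite,*

(ii) *$h(\bar x,\cdot)$ is concave on $\mathbb R^m$ and is everywhere at least its second order Taylor polynomial at $\bar y$,*

(iii) *if $h(\bar x,\cdot)$ is a polynomial, then it is quadratic.*

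*Proof.* Let $\alpha$ be the objective value at $(\bar x,\bar y)$, and put $\bar q=\nabla_yh(\bar x,\bar y)$. Write $y=(b,c)\in Y_+\oplus Y_-$, where $Y_+$ and $Y_-$ are the positive and negative spectral subspaces of $\nabla_{yy}h(\bar x,\bar y)$. Write $\bar y=(\bar b,\bar c)$ and $q=(q_b,q_c)$ accordingly.

Near $(\bar x,\bar q,\bar b)$, the equation $\nabla_ch(x,b,c)=q_c$ has a $C^1$ solution $c(x,q,b)$ close to $\bar c$. With $y=(b,c(x,q,b))$, put
$$J(x,q,b)=h(x,y)-q^Ty,\qquad\Psi(x,q,b)=J(x,q,b)+s(x|B).$$
Then $\nabla_xJ=\nabla_xh$, $\nabla_qJ=-y$ and $\nabla_bJ=\nabla_bh-q_b$. The matrix $\nabla_{bb}J$ is positive definite at $(\bar x,\bar q,\bar b)$, and hence nearby.

For $(x,q)$ near $(\bar x,\bar q)$, the function $J(x,q,\cdot)$ thus has a unique minimizer near $\bar b$, determined by $\nabla_yh(x,y)=q$. At that point $\Psi$ equals the objective of $(\mathbf{WP}_0)$. Therefore $(\bar x,\bar q,\bar b)$ is a strict local minimizer of $\Psi$ on $C_1\times Q\times Y_+$, with value $\alpha$.

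Take a small closed ball about $(\bar x,\bar q)$. For $b$ close to $\bar b$, the minimum of $\Psi(\cdot,\cdot,b)$ over the part of $C_1\times Q$ in this ball is attained at a point $(x,q)$ of the open ball. The optimality condition in $x$ gives $z\in B$ with
$$z^Tx=s(x|B),\qquad\nabla_xh(x,y)+z\in C_1^*,\qquad x^T(\nabla_xh(x,y)+z)=0.$$
The condition in $q$ says that $q$ maximizes $y^T(\cdot)$ on $D-C_2^*$. Hence $y\in C_2$ and $y^Tq=s(y|D)$. So $(u,v)=(x,y)$, with this $z$ and $r=0$, gives a feasible point of $(\mathbf{WD})$. At that point
$$\lambda^T\mathcal D_W=h(x,y)-s(y|D)+s(x|B)=\Psi(x,q,b).$$
If $Y_+\ne\{0\}$, we can take $b\ne\bar b$. This value then exceeds $\alpha$, contrary to (12). This proves (i).

Taking $b=\bar b$ gives a feasible point of $(\mathbf{WD})$ with weighted value $\alpha$. By (12), $\lambda^T\mathcal P_W\ge\alpha$ at all feasible points of $(\mathbf{WP})$.

Put $g(y)=\bar q^Ty-h(\bar x,y)$. By (i), $\bar y$ is a strict local minimizer of $g$. If $(y,p)$ is a Newton pair of $g$, then
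$$\nabla_yh(\bar x,y)+\nabla_{yy}h(\bar x,y)p=\bar q\in Q.$$
So $(\bar x,y)$, with $p_1=\dots=p_k=p$ and suitable $w_i$, is feasible for $(\mathbf{WP})$. Consequently
$$s(\bar x|B)-g(y)+\tfrac12p^T\nabla^2g(y)p=\lambda^T\mathcal P_W\ge\alpha=s(\bar x|B)-g(\bar y).$$
Thus $g$ satisfies condition (i) of Theorem 3.2, which yields (ii) and (iii). ■

## 6. Special Cases

The following cases illustrate the results and their limits.

(1) Let $k=1$, $B=\{0\}$, $D=\{0\}$, $C_1=\mathbb R^n$ and $C_2=\mathbb R^m_+$, and let $f(x,y)=F_0(x)+y^TF(x)$ be of class $C^2$. Then $(\mathbf{WD})$ is Mangasarian's second order dual [13] of the problem of minimizing $F_0$ subject to $F\le0$. By Theorem 5.1, its value is $+\infty$ whenever some Lagrangian $f(\cdot,y)$ with $y\ge0$ is nonconvex and has a nondegenerate local minimizer.

(2) The only stationary point of $(1-x_1)^2+100(x_2-x_1^2)^2$ is a nondegenerate global minimizer. The first order dual of its unconstrained minimization is therefore exact. Since the function is not convex, the second order dual is unbounded.

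(3) Convexity is not sufficient for weak duality: by Theorem 3.2, weak duality fails for $x^2+x^4$. It does hold for some functions that are not quadratic. For $g(x)=\sqrt{1+|x|^2}$, the dual objective at a Newton pair is $g-\frac12g(g^2-1)\le1$.

(4) In Theorem 3.1, a strict local minimizer cannot replace the well. The function $g=x_1^4-x_1^2x_2^2+x_2^4$ has a unique minimizer and is not convex. By Euler's identity, all its Newton pairs satisfy $r^THr=\frac43g\ge0$.

(5) In Theorem 3.2, the minimizer must be strict. The nonconvex function $g=(x_2-x_1^2)^2$ satisfies $\nabla g=H\,(0,\,x_2-x_1^2)^T$. Hence $r^THr=2g$ for all its Newton pairs, and weak duality holds.

(6) Weak duality alone does not control every section. Let $k=m=n=1$, $C_1=C_2=\mathbb R$, $B=D=\{0\}$ and $f=x^2-y^2-x^2y^2$. At feasible points the primal objective is $x^2$ and the dual objective is $-v^2$, so weak duality holds. For $|v|>1$ the section $f(\cdot,v)$ is strictly concave, and it has no point of the kind required in Theorem 5.1.

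(7) Suppose that all Hessians in the four programs are multiplied by a constant $\vartheta>0$. Theorems 4.1, 5.1 and 5.2 remain true, as one sees by using $r/\vartheta$ in place of $r$ in the feasible points constructed above. In the other direction, by [1, Lemma 5], a convex polynomial $g$ of degree at most $d$ satisfies
$$g(x)\ge g(u)+\nabla g(u)^T(x-u)+\frac1{4d^2}(x-u)^TH(u)(x-u).$$
This implies (1) with $\eta=x-u$ and with $H$ replaced by $H/(2d^2)$, so the proof of Theorem 4.1 of [12] applies with $\vartheta=1/(2d^2)$. Hence, for $k=1$ and a polynomial kernel under the assumptions of Theorem 5.2, Wolfe type weak duality holds for some $\vartheta>0$ if and only if the kernel is convex and concave as stated in that theorem.
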